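# ON THE MEASURE OF EXCEPTIONAL SETS IN LOCALIZING GLOBAL PARETO SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drwalewska and Gajek localize a global maximum in a convex set $V$ by testing a dual cone condition at every point outside $V$. We estimate the least volume of the set where the test fails when the maximum over $V$ is at least $\eta$ below the global one. Here $V\subset\mathbb R^n$ is compact, $n\ge2$, and the scalarized objective has a 1-Lipschitz gradient and a global maximizer within distance 1 of $V$. As $\eta\to0$, this volume has order $\eta^{(n+k)/2}$ if $1\le k=\dim V\le n-1$, and $\eta^{n/2}(\log(1/\eta))^{1-n/2}$ if $V$ is a point. Among convex bodies, the exact order is found for all planar bodies, polytopes and $\ell_q$ balls with $q\ge2$. For an arbitrary body it is found up to a factor $(\log(1/\eta))^{n-2}$.

*Key words and phrases*: Pareto solutions, dual cones, drops, exceptional sets, contact sets.

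## 1. Introduction

This paper determines how far the words "for every $y$" can be relaxed in the localization theorem of Drwalewska and Gajek [3], when the objective is smooth and the space is finite-dimensional.

Let $n\ge2$ and let $V\subset\mathbb R^n$ be nonempty, compact and convex. Write $B$ for the closed unit ball, $d(x)=\operatorname{dist}(x,V)$ and $D(x)=\operatorname{conv}(V\cup\{x\})$. For $f:\mathbb R^n\to\mathbb R$ and $y\notin V$, the sets used in [3] are
$$\partial f(V,y)=\{w: f(x)-f(y)\ge\langle w,x-y\rangle\text{ for some }x\in D(y)\setminus\{y\}\},$$
$$G(V,y)^*=\{w:\langle w,v-y\rangle\ge0\text{ for all }v\in V\}.$$
By [3, Theorem 3.1], an upper semicontinuous $f$ has a global maximizer in $V$ if
$$\partial f(V,y)\cap G(V,y)^*\ne\emptyset\tag{1}$$
for every $y\notin V$. Applied to a strictly monotone scalarization $f=\varphi\circ g$, this places a weak Pareto maximum of $g$ in $V$.

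Let $F(f)$ be the set of $y\notin V$ at which (1) fails. If the intersection in (1) is nonempty, then it contains $0$, so
$$F(f)=\{y\notin V: f(x)<f(y)\text{ for all }x\in D(y)\setminus\{y\}\}.$$
For continuous $f$ this is a $G_\delta$ set. Denote by $\mathcal F_\eta$ the class of functions with 1-Lipschitz gradient which attain their global maximum within distance 1 of $V$ and satisfy $\max f-\max_Vf\ge\eta$. We study
$$m_V(\eta)=\inf\{\operatorname{vol}F(f):f\in\mathcal F_\eta\}.$$
This is the threshold volume of an exceptional set in (1) if the conclusion is wanted with accuracy $\eta$, also for Pareto maxima (Proposition 3.3).

Theorem 3.1 and Proposition 3.2 give the following orders as $\eta\to0$, each with matching upper and lower bounds.

| $V\subset\mathbb R^n$ | order of $m_V(\eta)$ |
|---|---|
| a point | $\eta^{n/2}(\log(1/\eta))^{1-n/2}$ |
| dimension $k$, $1\le k\le n-1$ | $\eta^{(n+k)/2}$ |
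| a polytope with interior | $\eta^{n-1/2}$ |
| Euclidean ball, $n=2$ | $\eta^{5/4}$ |
| Euclidean ball, $n=3$ | $\eta^2/\log(1/\eta)$ |
| Euclidean ball, $n\ge4$ | $\eta^{n-1}$ |

For convex bodies, that is, when $V$ has interior points, the bounds are expressed through the solid angles of the cones $G(V,y)^*$. Up to constants, polytopes tolerate the smallest exceptional sets among bodies, and Euclidean balls the largest. For merely Lipschitz objectives and $\dim V\ge1$, even a null exceptional set can destroy the conclusion (Example 3.7).

The theorem of [3] gives $F(f)\neq\emptyset$. The related drop theorem of Daneš [2] and the mean value inequality of Clarke and Ledyaev [1] also produce a single point. Later work on drops, such as [6] and [9], examines the compactness assumptions. We know of no earlier estimate for the volume of $F(f)$.

Our Lemma 2.5 adapts the Alexandrov–Bakelman–Pucci method of sliding paraboloids (see [10] and [8, Section 3.3]), and we use Moreau's envelope [7]. To get the sharp orders, we fit the paraboloids to the dual cones and add up the contact sets along a nested sequence of drops.

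For an arbitrary body in dimension $n\ge3$, our two bounds are only shown to agree up to a factor $(\log(1/\eta))^{n-2}$. The exact order in that generality is left open.

## 2. Preliminary notions and results

Positive constants $c,C$ may change from line to line. In this section, except in Lemma 2.4, they depend only on $n$. Elsewhere they may also depend on $V$. The sign $\asymp$ denotes two-sided bounds with such constants, and $t_+=\max(t,0)$.

Two classical results will be needed.

**Theorem 2.1** (see [5]). *For every convex body $S\subset\mathbb R^n$ there are a point $w_0$ and an ellipsoid $E$ centred at $0$ such that $w_0+E\subseteq S\subseteq w_0+nE$.*

**Theorem 2.2** (see [4, Section 1.5.1]). *A family of nondegenerate closed intervals with bounded lengths has a countable disjoint subfamily such that each interval of the family meets a selected interval at least half as long.*

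For $z\in\mathbb R^n$ put
$$\mu_z(w)=\min_{v\in V}\langle w,z-v\rangle,\qquad a(z)=\int_B\mu_z(w)_+\,dw .$$
The function $\mu_z$ is concave and positively homogeneous, and $\mu_x(w)=\mu_z(w)+\langle w,x-z\rangle$. The function $a$ vanishes on $V$. For $z\notin V$ put
$$N(z)=-G(V,z)^*=\{\mu_z\ge0\},\qquad S(z)=N(z)\cap B,$$
$$A(z)=\operatorname{vol}S(z),\qquad\|\xi\|_z=\max_{w\in S(z)}|\langle w,\xi\rangle| .$$
Thus $A(z)$ measures the solid angle of the dual cone. Let $\nu_z$ be the unit vector pointing to $z$ from the nearest point of $V$. Then $\max_B\mu_z=\mu_z(\nu_z)=d(z)$.

**Lemma 2.3.** *Let $z\notin V$ and $d=d(z)$.*

(i) *We have $A(z)\ge c\,(d/(d+\operatorname{diam}V))^{n-1}$ and $2^{-n-1}dA(z)\le a(z)\le dA(z)$.*

(ii) *If $x\in D(z)\setminus V$, then $N(x)\subseteq N(z)$ and $d(x)\le d$.*

(iii) *If $x\in D(z)$ and $\|x-z\|_z\ge\theta d$, where $0<\theta\le1$, then $a(x)\le(1-3^{-n-1}\theta)a(z)$.*

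(iv) *If $\|x-z\|_z\le d/4$, then $a(x)\asymp a(z)$.*

*Proof.* Write $S=S(z)$ and $\nu=\nu_z$.

(i) The cone $N(z)$ contains the ball with centre $\nu$ and radius $d/(d+\operatorname{diam}V)$. Moreover, $\mu_z\ge d/2$ on $(\nu+S)/2\subseteq S$.

(ii) Let $x=(1-t)z+tv$ with $v\in V$. Since $(1-t)V+tv\subseteq V$, we have $\mu_x\le(1-t)\mu_z$ and $d(x)\le(1-t)d$.

(iii) As in (ii), $(\mu_x)_+\le(\mu_z)_+$. Also $\langle w,z-x\rangle\ge0$ on $S$. Choose $w_1\in S$ with $\langle w_1,z-x\rangle\ge\theta d$. On $(\nu+w_1+S)/3$ we have
$$\mu_z(w)-\mu_x(w)_+=\min\{\mu_z(w),\langle w,z-x\rangle\}\ge\theta d/3 .$$
Integrate and use (i).

(iv) On $(\nu+S)/2$ we have $\mu_x\ge d/4$, so $a(x)\ge ca(z)$.

Conversely, let $w\in B$ satisfy $\mu_x(w)\ge0$, and put $w_t=(\nu+tw)/2$ for $0\le t\le1$. Then $\mu_x(w_t)\ge3d/8$. If $\mu_z(w_t)=0$ for some $t$, then $w_t\in S$ and $\mu_x(w_t)\le d/4$, a contradiction. As $\mu_z(w_0)>0$, it follows that $w_1\in S$. Hence $w\in2S-\nu$ and $\mu_x(w)\le2\mu_x(w_1)\le5d/2$. Thus $a(x)\le CdA(z)$. ∎

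By (i) and (ii), the function
$$\alpha(h)=\inf\{A(z):d(z)=h\},\qquad h>0,$$
is positive and nondecreasing. For any positive nondecreasing $\beta$ and $0<s<t$, define
$$I(\beta;s,t)=\begin{cases}\beta(s)&\text{if }n=2,\\[2pt] \Big(\int_s^t\beta(h)^{-1/(n-2)}\,dh\Big)^{2-n}&\text{if }n\ge3.\end{cases}$$
When $V$ is a body, we place the origin so that $r_0B\subseteq V\subseteq R_0B$ with $r_0>0$, and put
$$A_p(h)=A((1+h)p),\qquad p\in\partial V,\ h>0 .$$

**Lemma 2.4.** *For a body $V$, the functions $A_p$ are nondecreasing, $A_p(2h)\le CA_p(h)$, and $\alpha(h)\asymp\inf_pA_p(h)$. For fixed $\lambda>0$, small $s$, and $\beta=\alpha$ or $\beta=A_p$, we have $I(\beta;\lambda s,1)\asymp I(\beta;s,1)$, with constants depending only on $V$ and $\lambda$.*

*Proof.* Monotonicity follows from Lemma 2.3(ii). Let $z=(1+h)p$. Clearly $d(z)\le R_0h$, and a supporting hyperplane at $p$ shows that $d(z)\ge r_0h$.

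If $w\in S((1+2h)p)$, then $\mu_z(w)\ge-R_0h$, so $w+(R_0/r_0)\nu_z\in N(z)$. Therefore $A_p(2h)\le(1+R_0/r_0)^nA_p(h)$. Together with $d(z)\asymp h$, this gives the comparison for $\alpha$. Finally, each such $\beta$ varies by a bounded factor on $[s/2,2s]$, which gives the last assertion. ∎

The next lemma produces subsets of $F(f)$ of controlled volume.

**Lemma 2.5.** *Let $E\subseteq B$ be an ellipsoid centred at $0$, and put $\|\xi\|=\max_{w\in E}\langle w,\xi\rangle$. Let $T\ge0$ be a convex $C^1$ function vanishing on $V$. Suppose that $f-T$ has a 3-Lipschitz gradient and a global maximum at $y$. Suppose also that, for some $\sigma>0$,*
$$\langle\nabla T(x),x-v\rangle>\sigma\|x-v\|\quad\text{whenever }v\in V,\ \|x-y\|\le2\sigma.\tag{2}$$
*Then there is a compact set $P\subseteq F(f)$ with $\operatorname{vol}P\ge(\sigma/8)^n\operatorname{vol}E$ whose points satisfy*
$$\|x-y\|\le\sigma,\qquad|\nabla(f-T)(x)|\le\sigma/2,\qquad(f-T)(x)\ge(f-T)(y)-\sigma^2/8.\tag{3}$$

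*Proof.* Write $\|\xi\|^2=\langle Q\xi,\xi\rangle$, where $Q$ is symmetric with eigenvalues in $(0,1]$. Then $Q$ maps $\{\|\xi\|\le1\}$ onto $E$. For $\|p-y\|\le\sigma/2$ put
$$\psi_p(x)=\tfrac12(\sigma^2-\|x-p\|^2)_+ .$$
The function $f-T+\psi_p$ attains its maximum, because outside the support of $\psi_p$ it is smaller than at $y$. Let $P$ be the compact set of all its maximizers, for all these $p$.

A maximizer $x$ satisfies $\psi_p(x)\ge\psi_p(y)\ge3\sigma^2/8$. Hence $\|x-p\|\le\sigma/2$ and
$$\nabla(f-T)(x)=Q(x-p).$$
Since $\psi_p\le\sigma^2/2$, all of (3) follows. The 4-Lipschitz map $x\mapsto Qx-\nabla(f-T)(x)$ sends $P$ onto $Qy+(\sigma/2)E$, which proves the volume bound.

Let $x\in P$ correspond to $p$. By (2), $x\notin V$. Fix $v\in V$ and put $x_t=x+t(v-x)$ and $H(t)=T(x_t)-\psi_p(x_t)$. The convex function $T(x_t)$ has a minimum at $t=1$. So, for $0\le t<1$, we have $H'(t)\le0$ where $\|x_t-p\|>\sigma$. Where $\|x_t-p\|<\sigma$, and in particular for small $t$, (2) gives
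$$(1-t)H'(t)=-\langle\nabla T(x_t),x_t-v\rangle-\langle Q(x_t-p),x_t-v\rangle<0 .$$
At most two values of $t$ remain. Thus $H(t)<H(0)$ on $(0,1]$, and maximality gives $f(x_t)-f(x)\le H(t)-H(0)<0$. Therefore $x\in F(f)$. ∎

For continuous $f$ bounded above, let
$$\hat f(z)=\max_x\big(f(x)-\tfrac12|x-z|^2\big)\ge f(z).$$

**Lemma 2.6.** *Let $z\notin V$ and $0<r\le d(z)/(100n)$. Let $f\le r^2/2$ have a 1-Lipschitz gradient, and assume $\hat f(z)>0$. Put*
$$U(z)=\{x:\|x-z\|_z\le d(z)/4,\ f(x)>\tfrac12\operatorname{dist}^2(x,D(z))\}.$$
*Then there is $z'\in D(z)$ such that $a(z')\le(1-c)a(z)$ and*
$$\operatorname{vol}(F(f)\cap U(z))\ge cA(z)\,d(z)^{2-n}\big(\hat f(z)-\hat f(z')_+\big)_+^{\,n-1}.$$

*Proof.* Write $d=d(z)$, $D=D(z)$ and $\varepsilon=1/(32n)$, so that $r\le\varepsilon d/3$.

1° *The test functions.* Apply Theorem 2.1 to $S(z)$, and let $\|\cdot\|$ be the norm associated with $E$ as in Lemma 2.5. Then $E\subseteq B$ and $\operatorname{vol}E\ge n^{-n}A(z)$. Since $0\in S(z)$, we have $S(z)\subseteq2nE$, and so $\|\cdot\|_z\le2n\|\cdot\|$.

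Put $\bar w=(\nu_z+w_0)/2\in S(z)$. Because $w_0+E\subseteq N(z)$,
$$\langle\bar w,z-v\rangle\ge\tfrac12(d+\|z-v\|)\qquad(v\in V).\tag{4}$$
In particular $1/2\le|\bar w|\le1$, and $\|z-x\|\le2\langle\bar w,z-x\rangle$ for $x\in D$.

For $|b|\le\varepsilon d$ define
$$T_b(x)=\tfrac12\operatorname{dist}^2(x,D)+\tfrac12(\langle\bar w,x-z\rangle-b)_+^2,\qquad M(b)=\max(f-T_b).$$
Each $T_b$ is convex and coercive, vanishes on $V$, and has a 2-Lipschitz gradient. Choose a maximizer $y_b$ of $f-T_b$ and put $s(b)=(\langle\bar w,y_b-z\rangle-b)_+$. If $M(b)>0$, then $T_b(y_b)<r^2/2$, whence
$$\operatorname{dist}(y_b,D)<r,\qquad s(b)<r.\tag{5}$$
The function $M$ is nondecreasing, and testing at $y_b$ gives
$$M(b)-M(b')\le(b-b')s(b)+\tfrac12(b-b')^2\qquad(b'<b).$$
So $M_+$ is Lipschitz. Almost everywhere, its derivative is at most $s(b)$ on the set $\Gamma=\{b:M(b)>0,\ s(b)>0\}$ and is zero off $\Gamma$.

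2° *One contact set.* Fix $b\in\Gamma$, and put $s=s(b)$ and $\sigma=s/(8n)$. Let $y'$ be the point of $D$ nearest to $y_b$. By (5) and $s>0$, we have $\langle\bar w,z-y'\rangle\le\varepsilon d+r$. Hence $\|y_b-z\|\le2\varepsilon d+3r\le3\varepsilon d$. Every $x$ with $\|x-y_b\|\le2\sigma$ therefore satisfies
$$\|x-z\|\le\frac d{8n},\qquad\|x-z\|_z\le\frac d4,\qquad\langle\bar w,x-z\rangle-b\ge\frac s2.\tag{6}$$
By (4) and (6), $\langle\bar w,x-v\rangle>\|x-v\|/2$ for $v\in V$. The first term of $T_b$ is convex and minimal at $v$, so
$$\langle\nabla T_b(x),x-v\rangle>\tfrac s4\|x-v\| .$$
Lemma 2.5 now yields a compact $P_b\subseteq F(f)$ with $\operatorname{vol}P_b\ge cs^nA(z)$. By (3) and (6), its points satisfy
$$f(x)-\tfrac12\operatorname{dist}^2(x,D)\ge M(b)-\sigma^2/8+s^2/8>0 .$$
Thus $P_b\subseteq U(z)$.

3° *Summation.* If $x\in P_b\cap P_{b'}$, then (6) gives $\nabla T_b(x)-\nabla T_{b'}(x)=(b'-b)\bar w$. By (3), $|b-b'|\le s(b)+s(b')$. So disjoint intervals $[b-s(b),b+s(b)]$ correspond to disjoint sets $P_b$.

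Apply Theorem 2.2 to these intervals, $b\in\Gamma$, obtaining centres $b_i$ and radii $s_i$. Then $\sum s_i\le\varepsilon d+r\le d$. For each $b\in\Gamma$ there is an $i$ with $s(b)\le2s_i$ and $|b-b_i|\le3s_i$. By 1° and Hölder's inequality,
$$\delta:=M(\varepsilon d)_+-M(-\varepsilon d)_+\le12\sum s_i^2\le12\Big(\sum s_i^n\Big)^{1/(n-1)}d^{(n-2)/(n-1)}.$$
Consequently, $\operatorname{vol}(F(f)\cap U(z))\ge cA(z)d^{2-n}\delta^{n-1}$.

4° *The point $z'$.* The maximum defining $\hat f(z)$ is attained within distance $r$ of $z$, so $M(\varepsilon d)\ge\hat f(z)$. If $M(-\varepsilon d)\le0$, then $\delta\ge\hat f(z)$, and any $z'\in V$ will do.

Otherwise let $z'$ be the point of $D$ nearest to $y_{-\varepsilon d}$. Then $\hat f(z')\ge M(-\varepsilon d)>0$, so $\delta\ge\hat f(z)-\hat f(z')$. By (5), $\langle\bar w,z-z'\rangle\ge\varepsilon d-2r\ge\varepsilon d/3$. Lemma 2.3(iii) gives $a(z')\le(1-c)a(z)$. ∎

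**Lemma 2.7.** *Let $0<r\le\rho/(100n)$. Let $f\le r^2/2$ have a 1-Lipschitz gradient, with $f\le0$ on $\{d\le2\rho\}$ and $f(z_0)>0$. Put $U=\{x:f(x)>\frac12\operatorname{dist}^2(x,D(z_0))\}$. Then*
$$\operatorname{vol}(F(f)\cap U)\ge c\,f(z_0)^{n-1}I(\alpha;\rho/2,d(z_0)).$$

*Proof.* If $\hat f(z)>0$, then $f$ is positive somewhere within distance $r$ of $z$, so $d(z)\ge\rho$. Hence, as long as $\hat f(z_j)>0$, Lemma 2.6 applies and defines $z_{j+1}=z_j'$.

The numbers $a(z_j)$ decrease geometrically, while $a$ has a positive lower bound on $\{d\ge\rho\}$ by Lemma 2.3(i). So there is a first $J$ with $\hat f(z_{J+1})\le0$. The numbers
$$\delta_j=(\hat f(z_j)-\hat f(z_{j+1})_+)_+,\qquad0\le j\le J,$$
have sum at least $f(z_0)$.

The drops $D(z_j)$ are nested, so $U(z_j)\subseteq U$. By Lemma 2.3(iv), $a\asymp a(z_j)$ on $U(z_j)$, so no point lies in more than $C$ of these sets. With $d_j=d(z_j)\in[\rho,d(z_0)]$ we obtain
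$$\operatorname{vol}(F(f)\cap U)\ge c\sum_jA(z_j)d_j^{2-n}\delta_j^{n-1}.$$
For $n=2$ this proves the lemma. For $n\ge3$, Hölder's inequality bounds the last sum below by
$$f(z_0)^{n-1}\Big(\sum_jd_jA(z_j)^{-1/(n-2)}\Big)^{2-n}.$$
Group the indices according to $h\le d_j<2h$, where $h=2^i\rho$, $i\ge0$. Within a group $A(z_j)\asymp a(z_j)/h$. By geometric decrease, the sum of $d_jA(z_j)^{-1/(n-2)}$ over a nonempty group is at most $C$ times its last term. It is therefore at most
$$Ch\,\alpha(h)^{-1/(n-2)}\le C\int_{h/2}^h\alpha(t)^{-1/(n-2)}dt .$$
Summing over the groups finishes the proof. ∎

## 3. The main results

We can now estimate $m_V(\eta)$ for every $V$.

**Theorem 3.1.** *Let $V\subset\mathbb R^n$, $n\ge2$, be a nonempty compact convex set of dimension $k$. For all sufficiently small $\eta>0$ the following hold, with constants depending only on $n$ and $V$.*

(i) *If $k=0$, then $m_V(\eta)\asymp\eta^{n/2}(\log(1/\eta))^{1-n/2}$.*

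(ii) *If $1\le k\le n-1$, then $m_V(\eta)\asymp\eta^{(n+k)/2}$.*

(iii) *If $k=n$ and $0$ is an interior point of $V$, then*
$$c\,\eta^{n-1}I\Big(\inf_{p\in\partial V}A_p;\sqrt\eta,1\Big)\le m_V(\eta)\le C\eta^{n-1}\inf_{p\in\partial V}I(A_p;\sqrt\eta,1).$$
*The ratio of the upper bound to the lower one is at most $C(\log(1/\eta))^{n-2}$.*

*Proof.* The upper bounds are proved in Examples 3.4–3.6. For the lower bounds, let $f\in\mathcal F_\eta$. Adding a constant to $f$ or multiplying it by a positive constant does not change $F(f)$. So we may assume that $\max_Vf=0$ and $\max f=\eta$.

Since $\eta\ge f(x+\nabla f(x))\ge f(x)+|\nabla f(x)|^2/2$, the function $\sqrt{\eta-f}$ is $2^{-1/2}$-Lipschitz. Hence
$$f\le\eta/2\quad\text{on }\{d\le\sqrt\eta/4\}.\tag{7}$$

1° *The case $k=n$.* Put $\rho=\sqrt\eta/8$ and $r=\rho/(100n)$. Apply Lemma 2.7 to $(800n)^{-2}(f-\eta/2)$ and to a global maximizer $z_0$ with $d(z_0)\le1$. This gives
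$$\operatorname{vol}F(f)\ge c\eta^{n-1}I(\alpha;\sqrt\eta/16,1),$$
and Lemma 2.4 turns it into the stated lower bound.

For $n=2$ the two bounds have the same order. For $n\ge3$ choose $h\in[\sqrt\eta,1]$ which maximizes $\omega=h\alpha(h)^{-1/(n-2)}$ up to a factor of 2, and $p$ with $A_p(h)\le C\alpha(h)$. By Lemma 2.4,
$$\int_{\sqrt\eta}^1\alpha^{-1/(n-2)}\le C\omega\log(1/\eta),\qquad\int_{\sqrt\eta}^1A_p^{-1/(n-2)}\ge c\,\omega .$$
This proves the assertion on the ratio.

2° *Preparation for $k<n$.* Assume $V\subset\mathbb R^k\times\{0\}$, write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, and put $l=n-k-1$. Let $h_j=2^j\sqrt\eta/4$, and let $J$ be the first index with $h_J\ge1$. Define
$$M_j=\max_{d\le h_j}f,\qquad\delta_j=M_j-M_{j-1}.$$
By (7), $\sum_{j=1}^J\delta_j\ge\eta/2$.

Fix $j\ge1$ with $\delta=\delta_j>0$ and write $h=h_j$. Then $\sqrt\delta\le\sqrt\eta\le2h<4$. Choose $z$ with $d(z)\le h$ and $f(z)=M_j$. We have
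$$f(z',x'')\ge M_{j-1}+\delta/2,\qquad d(z',x'')\le3h\tag{8}$$
for all $x''$ in a half-ball with centre $z''$ and radius $\sqrt\delta$, namely one on which the linear Taylor term is nonnegative. This half-ball contains a ball of radius $\sqrt\delta/2$. Hence it contains a ball of radius $\sqrt\delta/8$ whose centre $\zeta$ satisfies $|\zeta|\ge\sqrt\delta/4$.

Let $\Theta$ be the radial projection of the last ball to the unit sphere of $\mathbb R^{n-k}$. Its $l$-dimensional measure (counting measure if $l=0$) is at least $c(\sqrt\delta/|\zeta|)^l$. For each $\theta\in\Theta$ there is a point $z_\theta=(z',t_\theta\theta)$ satisfying (8), with $t_\theta\ge|\zeta|/2$.

3° *The case $1\le k<n$.* The subspace $L_\theta=\mathbb R^k\times\mathbb R\theta$ contains $V$, so $F(f|_{L_\theta})=F(f)\cap L_\theta$. Apply Lemma 2.7 in $L_\theta$, at the point $z_\theta$, to the function
$$\frac{r^2}{2\eta}(f-M_{j-1}),\qquad\text{with }\rho=\frac h4,\quad r=\frac{\sqrt\delta}{800n}.$$
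In this $(k+1)$-dimensional space, Lemma 2.3(i) gives $\alpha(h/8)\ge ch^k$, so $I(\alpha;h/8,d(z_\theta))\ge ch$. We obtain a subset of $F(f)\cap L_\theta$ of $(k+1)$-dimensional measure at least $c(\delta^2/\eta)^kh$.

Each point $x$ of this subset has $d(x)>h/2$ and is within distance $r$ of some $\tau z_\theta+(1-\tau)v$, where $v\in V$ and $\tau\in[0,1]$. Thus $3h\tau\ge h/2-r\ge h/4$, and
$$\langle x'',\theta\rangle\ge|\zeta|/24-r\ge|\zeta|/48 .$$
Integration in polar coordinates in $x''$ gives
$$\operatorname{vol}F(f)\ge c\,\delta^{l/2}(\delta^2/\eta)^kh .$$
Since $\sum_j2^{-j/(2n)}<\infty$, we can choose $j$ with $\delta_j\ge c\eta2^{-j/(2n)}$. As $l/2+2k<2n$ and $h=2^j\sqrt\eta/4$, we get
$$\operatorname{vol}F(f)\ge c\eta^{l/2+k+1/2}=c\eta^{(n+k)/2}.$$

4° *The case $k=0$.* Now $V=\{0\}$ and $|\zeta|\le3h$. For $\theta\in\Theta$ put $f_\theta(t)=f(t\theta)$, and let $R$ be the set of $t\in(h/2,3h]$ with $t\theta\in F(f)$. By (8), $f_\theta$ takes each value in $(M_{j-1},M_{j-1}+\delta/2]$, and the first $t>0$ at which it does so belongs to $R$. Also $f_\theta'\ge0$ on $R$.

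If $f_\theta'\le\sqrt\delta$ on $R$, then $R$ has length at least $\sqrt\delta/2$. If instead $f_\theta'(t)>\sqrt\delta$ for some $t\in R$, then $f_\theta$ increases strictly on $[t,t+\sqrt\delta]$, and this whole interval gives points of $F(f)$. In either case, polar coordinates yield
$$\operatorname{vol}\big(F(f)\cap\{h_j/2<|x|\le5h_j\}\big)\ge c\,\delta_j^{n/2}.$$
A point lies in at most four of these shells. By convexity,
$$\operatorname{vol}F(f)\ge c\sum_{j=1}^J\delta_j^{n/2}\ge cJ^{1-n/2}\eta^{n/2},$$
and $J\asymp\log(1/\eta)$. ∎

To evaluate (iii), say that a body $V$ has *contact order* $q\in[2,\infty)$ if:

(a) $\langle\nu,p-v\rangle\ge c|p-v|^q$ for all $p\in\partial V$, all outer unit normals $\nu$ at $p$, and all $v\in V$;

(b) for some such pair $p,\nu$, we have $p+\xi-C|\xi|^q\nu\in V$ for all small $\xi\perp\nu$.

A $C^2$ body with positive curvature has contact order 2. The unit ball of $\ell_q^n$ has contact order $q$. Indeed, (b) holds at a coordinate vector, and (a) follows by summing the inequality $|t|^q\ge|s|^q+q|s|^{q-2}s(t-s)+c|t-s|^q$ over the coordinates.

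**Proposition 3.2.** *Let $V\subset\mathbb R^n$ be a convex body and let $\eta$ be small. If $V$ has contact order $q$, then*
$$m_V(\eta)\asymp\begin{cases}\eta^{n-1}&\text{if }q<n-1,\\ \eta^{n-1}(\log(1/\eta))^{2-n}&\text{if }q=n-1,\\ \eta^{\,n-1/2-(n-1)/(2q)}&\text{if }q>n-1.\end{cases}$$
*If $V$ is a polytope, then $m_V(\eta)\asymp\eta^{n-1/2}$. For every body,*
$$c\eta^{n-1/2}\le m_V(\eta)\le Cm_B(\eta).$$

*Proof.* Put $\gamma=(n-1)(1-1/q)$. Let $d(z)=h\le1$, and let $p$ be the point of $V$ nearest to $z$. By (a), for $v\in V$,
$$\langle\nu_z+\xi,z-v\rangle\ge h+c|p-v|^q-|\xi|(h+|p-v|).$$
By Young's inequality this is nonnegative if $|\xi|$ is at most a small multiple of $h^{1-1/q}$. So $\alpha(h)\ge ch^\gamma$.

For $p,\nu$ as in (b), each $w\in S((1+h)p)$ satisfies $\langle w,\xi\rangle\le C(h+|\xi|^q)$ for small $\xi\perp\nu$. Taking $|\xi|=ch^{1/q}$, we see that the component of $w$ orthogonal to $\nu$ has length at most $Ch^{1-1/q}$. So $A_p(h)\le Ch^\gamma$. Theorem 3.1 gives $m_V(\eta)\asymp\eta^{n-1}I(h^\gamma;\sqrt\eta,1)$, which is the first assertion.

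For every body, $\alpha(h)\ge ch^{n-1}$ on $(0,1]$ by Lemma 2.3(i), and $I(h^{n-1};\sqrt\eta,1)\asymp\sqrt\eta$. If $p$ is in the relative interior of a facet, the preceding argument with $p+\xi\in V$ and $|\xi|$ fixed gives $A_p(h)\le Ch^{n-1}$. Finally, every body satisfies (b) with $q=2$ at a boundary point nearest to $0$. ∎

The same threshold governs the vector problem. Let $K$ be a closed convex cone in a locally convex space $Z$, and let $e$ belong to its interior $K^0$. Call $v$ an *$\eta$-weak P-maximum* of $g:\mathbb R^n\to Z$ if no $y$ satisfies $g(y)-g(v)-\eta e\in K^0$.

**Proposition 3.3.** *Let $\varphi:Z\to\mathbb R$ satisfy $\varphi(z+z_1)>\varphi(z)$ for $z_1\in K^0$, and $\varphi(z+te)=\varphi(z)+t$ for real $t$. Suppose that $f=\varphi\circ g$ has a 1-Lipschitz gradient and a global maximizer within distance 1 of $V$. If $\operatorname{vol}F(f)<m_V(\eta)$, then every maximizer of $f$ over $V$ is an $\eta$-weak P-maximum of $g$.*

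*Conversely, for every $\varepsilon>m_V(\eta)$ there is such a $g$ with $\operatorname{vol}F(\varphi\circ g)<\varepsilon$ for which $V$ contains no $\eta'$-weak P-maximum with $\eta'<\eta$.*

*Proof.* If $v$ maximizes $f$ over $V$ and $g(y)-g(v)-\eta e\in K^0$, then $f(y)>f(v)+\eta$. So $f\in\mathcal F_\eta$, a contradiction. For the converse take $g=f_0e$, where $f_0\in\mathcal F_\eta$ and $\operatorname{vol}F(f_0)<\varepsilon$. ∎

The next three examples prove the upper bounds of Theorem 3.1, using compactly supported $C^\infty$ objectives. Each specifies a continuous function $u$ with the following properties:

- $\max u=\eta$, attained within distance 1 of $V$;
- $\{u>0\}$ is bounded and disjoint from $V$, and $u$ is $C^\infty$ near its closure;
- $|\nabla u|\le C\sqrt\eta$ and $|\nabla^2u|\le C$ on $\{u>0\}$.

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(1)=1$. By the chain rule, $f=c\eta\chi(u/\eta)$ belongs to $\mathcal F_{c\eta}$ for a small constant $c$. Moreover,
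$$F(f)\subseteq F(u)\cap\{u>0\}\subseteq\{x:u(x)>0,\ \nabla u(x)\in N(x)\}.\tag{9}$$
Replacing $\eta$ by $\eta/c$ changes the claimed bounds only by constant factors, by Lemma 2.4 in case (iii). So it suffices to bound the volume of one of the sets in (9).

**Example 3.4.** Let $V=\{0\}$. Let $J$ be the largest integer with $4^J\sqrt\eta\le1$, and put
$$\delta=\eta/J,\qquad p_j=4^j\sqrt\eta\,e_n,\qquad u(x)=\max_{1\le j\le J}\big(j\delta-|x-p_j|^2\big),$$
where $e_n$ is the last coordinate vector. The set $\{u>0\}$ consists of $J$ balls with disjoint closures, the first of radius $\sqrt\delta$. If $x$ is in the $j$th ball, $j\ge2$, and $|x-p_j|^2\ge2\delta$, then
$$u(x/4)\ge(j-1)\delta-|x-p_j|^2/16\ge u(x).$$
So $x\notin F(u)$. Thus $F(f)$ is covered by $J$ balls of radius $\sqrt{2\delta}$, and $\operatorname{vol}F(f)\le CJ^{1-n/2}\eta^{n/2}$.

**Example 3.5.** Let $1\le k\le n-1$. Assume that $V\subset\mathbb R^k\times\{0\}$ contains the $k$-dimensional ball of radius $r_0$ about $0$. Put $p=2\sqrt\eta\,e_n$ and $u(x)=\eta-|x-p|^2$.

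Let $x=(x',x'')\in F(f)$ with $x'\ne0$. Testing (9) with $v=(-r_0x'/|x'|,0)$ gives
$$r_0|x'|\le\langle p-x,x\rangle\le3\eta .$$
Since $x''$ lies in a ball of radius $\sqrt\eta$, we get $\operatorname{vol}F(f)\le C\eta^k\eta^{(n-k)/2}$.

**Example 3.6.** Let $r_0B\subseteq V\subseteq R_0B$ and $p\in\partial V$. Put $t_0=1/(2R_0+2)$ and $h_j=2^j\sqrt\eta$, and let $J$ be the largest integer with $2h_J\le t_0$. Fix a nondecreasing $C^\infty$ function $\kappa$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For nonnegative $\delta_0,\dots,\delta_J$ with sum $\eta$, define
$$\psi(t)=\sum_{j=0}^J\delta_j\kappa(t/h_j)-\eta\kappa(t/t_0).$$
Then $\psi$ is supported in $[\sqrt\eta,1]$, $0\le\psi\le\psi(t_0)=\eta$, $|\psi'|\le C\sqrt\eta$ and $|\psi''|\le C$. Writing $x=(1+t)p+\xi$ with $\xi\perp p$, put
$$u(x)=\psi(t)-4|\xi|^2/r_0^2 .$$

If $u(x)>0$, then $|\xi|<r_0t/2$, so $x\notin V$. Put $z_t=(1+3t)p$. Then
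$$x=\frac{1+t}{1+3t}\,z_t+\frac{2t}{1+3t}\,v\quad\text{with }|v|\le r_0 .$$
Hence $N(x)\subseteq N(z_t)$ by Lemma 2.3(ii).

Each $w\in N(z_t)$ satisfies $\langle w,p\rangle\ge r_0|w|/4$. So the part of this cone where $\langle w,p\rangle\le1$ has volume at most $CA(z_t)$. Its section by the hyperplane $\langle w,p\rangle=s$ therefore has $(n-1)$-dimensional measure at most $Cs_+^{n-1}A(z_t)$. Since
$$\nabla u(x)=\psi'(t)p/|p|^2-8\xi/r_0^2,$$
it follows from (9), Fubini's theorem and Lemma 2.4 that
$$\operatorname{vol}F(f)\le C\int_{\sqrt\eta}^1\psi'(t)_+^{n-1}A_p(3t)\,dt\le C\sum_{j=0}^J\delta_j^{n-1}h_j^{2-n}A_p(h_j).$$

For $n=2$, the choice $\delta_0=\eta$ gives the required bound. For $n\ge3$, take $\delta_j$ proportional to $\omega_j=h_jA_p(h_j)^{-1/(n-2)}$. The last sum becomes $\eta^{n-1}(\sum\omega_j)^{2-n}$. As $A_p$ is nondecreasing and $2h_J>t_0/2$,
$$\sum\omega_j\ge\int_{\sqrt\eta}^{2h_J}A_p^{-1/(n-2)}\ge c\int_{\sqrt\eta}^1A_p^{-1/(n-2)}.$$
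Thus $\operatorname{vol}F(f)\le C\eta^{n-1}I(A_p;\sqrt\eta,1)$, uniformly in $p$. This completes the proof of Theorem 3.1.

It remains to examine the two assumptions on the objective.

**Example 3.7.** Let $\dim V\ge1$, and choose coordinates so that $[-r_0e_1,r_0e_1]\subseteq V$ for some $r_0>0$. Take $p\perp e_1$ with $d(p)=1/2$, and $L>(|p|+1+r_0)/r_0$. The Lipschitz function
$$f(x)=\big(\tfrac14-|x-p|-L|x_1|\big)_+$$
vanishes on $V$ and equals $1/4$ at $p$. Points with $f(x)=0$ are not in $F(f)$. If $f(x)>0$ and $x_1\neq0$, then a short step towards $-r_0\operatorname{sgn}(x_1)e_1$ increases $f$. Hence $F(f)\subseteq\{x_1=0\}$. So (1) holds almost everywhere, although $V$ contains no global maximizer.

**Remark 3.8.** Other bounds on the Lipschitz constant of $\nabla f$, or on the distance from $V$ to a maximizer, reduce to ours by rescaling $f$ and $V$. The distance bound cannot be omitted in general. Without it, $J$ in Example 3.4 may be arbitrarily large for fixed $\eta$, and for $n\ge3$ the volume of $F(f)$ then tends to zero.

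## References

[1] F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. 344 (1994), 307–324.

[2] J. Daneš, *A geometric theorem useful in nonlinear functional analysis*, Boll. Un. Mat. Ital. (4) 6 (1972), 369–375.

[3] A. Drwalewska and L. Gajek, *On localizing global Pareto solutions in a given convex set*, Appl. Math. (Warsaw) 26 (1999), 383–394.

[4] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[5] F. John, *Extremum problems with inequalities as subsidiary conditions*, in: Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 1948, 187–204.

[6] I. Monterde and V. Montesinos, *Property (α) on locally convex spaces*, J. Convex Anal. 25 (2018), 1013–1017.

[7] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965), 273–299.

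[8] K. R. Payne and D. F. Redaelli, *A primer on semiconvex functions in general potential theories*, arXiv:2303.14477.

[9] J. H. Qiu, *On weak drop property and quasi-weak drop property*, Studia Math. 156 (2003), 189–202.

[10] O. Savin, *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations 32 (2007), 557–578.
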